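\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assump}{Assumption}
\newtheorem{rmk}{Remark}
\def\bA{\mathbf A}\def\bC{\mathbf C}\def\bE{\mathbf E}\def\bG{\mathbf G}
\def\bH{\mathbf H}\def\bI{\mathbf I}\def\bL{\mathbf L}\def\bM{\mathbf M}
\def\bQ{\mathbf Q}\def\bS{\mathbf S}\def\bU{\mathbf U}\def\bW{\mathbf W}
\def\bX{\mathbf X}\def\bZ{\mathbf Z}\def\bone{\mathbf 1}
\def\bTheta{\boldsymbol\Theta}\def\bOmega{\boldsymbol\Omega}
\def\EE{\mathbb E}\def\PP{\mathbb P}\def\RR{\mathbb R}
\def\calC{\mathcal C}\def\calM{\mathcal M}\def\calA{\mathcal A}
\def\eps{\varepsilon}\def\hat{\widehat}

\begin{document}
\title{Sparsity Sets the Exponent: Minimax Rates for\\ Consensus Graph Learning from Many Gaussian Views}
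\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the multi-view sparse low-rank block model of Cai, Xia, Zhang and Zhou, each of $m$ views shows the same $n\times n$ correlation matrix of rank $r$, distorted by its own degrees, a sparse bias and noise. We determine how much additional views can help. We assume Gaussian noise of known variance $\sigma^2$, a well-conditioned consensus matrix of rank $r\ge2$, degrees of constant order, and non-random biases with at most $k\ge1$ entries per view. Put $b=n/r$ and $\ell=\log(mn)$. If $\sigma^2r$ is small and $b\gtrsim\ell(k+\ell^2)$, the minimax squared entrywise error is, up to powers of $\ell$,
\[
\frac{\sigma^2}{bm}+\frac{\sigma^2k^2}{b^2}\min\Big\{1,\Big(\frac{b^{k+1}}{m}\Big)^{1/(2k+1)}\Big\}.
\]
The error thus stalls at $b/k^2$ views, starts to fall again at $b^{k+1}$ views, and then falls with an exponent set by the number of biased entries. The least favorable biases are built from Pad\'e approximants of the exponential, and a polynomial-time estimator attains the rate. We also solve the limit $m\to\infty$ at any fixed noise level and fixed $n\gtrsim r^2k$. The minimax risk is then $m^{-1/(2k+2)+o(1)}$ with unknown degrees and $m^{-1/(2k+1)+o(1)}$ with unit degrees.
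\end{abstract}
\noindent{\bf Key words:} consensus network, sparse bias, minimax lower bound, incidental parameters, Pad\'e approximation

\section{Introduction}

A network measured at several institutions carries the habits of each of them. In health records, one hospital may use a code more often than the others do, or may pair a drug with a diagnosis for purely local reasons. One combines sources in the hope that such effects wash out. Since every new source also brings new unknown parameters, it is not clear how fast they do.

\citet{CXZZ} formalized this problem in the multi-view sparse low-rank block model (msLBM). View $s\in[m]$ is an $n\times n$ matrix
\begin{equation}\label{eq:model}
\bW_s=\bH_s\bC\bH_s+\bTheta_s+\bE_s .
\end{equation}
Here $\bC$ is a consensus correlation matrix of rank $r$, the diagonal matrix $\bH_s$ holds degree parameters, $\bTheta_s$ is a sparse bias, and $\bE_s$ is noise. Suppose that the degrees are of constant order, the noise variance is $\sigma^2$, and each view has at most $k$ biased entries. Under a signal strength condition, and for $m\lesssim r$ and $r^2k\lesssim n$, they prove
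\begin{equation}\label{eq:source}
\|\hat\bC-\bC\|_{\rm F}^2\lesssim\sigma^2\big(nr^2/m+rk\log n\big).
\end{equation}
They regard $1/m$ as the optimal multi-view rate, and they suggest that more structure on the degrees is needed when $m\gg r$. The second term of \eqref{eq:source} does not decrease with $m$. This leaves open whether the effect of the biases can be removed by taking more views, and at what speed.

We answer this question for Gaussian noise and entrywise loss. Let $b=n/r$ and
\begin{equation}\label{eq:rate}
\eps_m^2=\frac{\sigma^2}{bm}+\frac{\sigma^2k^2}{b^2}\min\Big\{1,\Big(\frac{b^{k+1}}{m}\Big)^{1/(2k+1)}\Big\}.
\end{equation}
Under the assumptions of Section~\ref{sec:model}, $\eps_m$ is the minimax error up to powers of $\ell=\log(mn)$, provided that $\sigma^2r$ is small and $b\gtrsim\ell(k+\ell^2)$. The degrees may vary freely within a fixed range. The main finding is the last factor in \eqref{eq:rate}. With one biased entry per view the squared error eventually falls like $m^{-1/3}$, with two like $m^{-1/5}$, and so on. If the graph size $n\gtrsim r^2k$ is held fixed and $m\to\infty$, unknown degrees lower the exponent from $1/(2k+1)$ to exactly $1/(2k+2)$.

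Several lines of work are related. For multilayer networks with layer-specific degrees, \citet{ALA} and \citet{PA} give upper and lower bounds for estimating memberships. Their models have no sparse bias. \citet{Huang} study regression tasks whose parameters are sparse perturbations of a shared vector. Their minimax theory concerns the individual tasks, and their bound for the shared vector keeps a term that does not vanish as tasks are added. \citet{Liu} study mean estimation under corruption of single coordinates by an adversary who alters the observed data.

The closest result is that of \citet{KG} on a Gaussian location parameter when some observations have shifted means. See \citet{DIKP,DIKL} for higher dimensions and other noise laws. For $mb$ observations with $mk$ shifts in total, and $\sqrt{mb}<mk\le mb/4$, their squared minimax rate is $\sigma^2k^2/\{b^2\log(emk^2/b)\}$. This anticipates the height of the plateau in \eqref{eq:rate}, but it decays only logarithmically in $m$. The msLBM limits the number of shifts in \emph{every} view, and this changes the answer. Exponents that depend on an integer also occur for finite mixtures \citep{HK,WY}, where the integer counts the components. Here the biases may take arbitrarily many different values.

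Our analysis goes beyond these works in three ways. First, we construct dependent biases that obey the budget in every view and still conceal a dense change of $\bC$. Second, we give an estimator that exploits the same budget by weighting all ways of leaving out at most $k$ measurements. Together these locate the end of the plateau and give the rate beyond it. Third, we identify the interaction between biases and degrees through an interpolation property of sparse vectors. To our knowledge, the threshold $b^{k+1}$ and the exponents $1/(2k+1)$ and $1/(2k+2)$, $k\ge1$, are new. The general method of proving lower bounds by matching moments is due to \citet{LNS} and \citet{CL}.

Section~\ref{sec:model} specifies the model. Section~\ref{sec:method} describes the estimator, Section~\ref{sec:theory} states the results, and Section~\ref{sec:discuss} discusses their scope. The proofs are in the Appendix.

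\section{Multi-view Sparse Low-rank Block Model}\label{sec:model}

\subsection{Notations}
For a matrix, $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_\infty$ are the spectral norm, the Frobenius norm and the largest absolute entry. The submatrix with rows $I$ and columns $J$ is $\bM_{IJ}$. We write $e_j$ for a coordinate vector, $\bone$ for the all-one vector, and $[x]_{\mathcal I}$ for the point of an interval $\mathcal I$ nearest to $x$. A symmetric matrix is $k$-sparse if it has at most $k$ nonzero entries on or above the diagonal. Throughout, $b=n/r$ and $\ell=\log(mn)$. A number $\kappa>1$ is fixed. Positive constants $c,C,c_0,C_0,\dots$ depend only on $\kappa$ unless stated otherwise, and unnumbered constants may change from line to line.

\subsection{Parameter Space}
We observe \eqref{eq:model} under the following assumptions. The numbers $r\ge2$, $k\ge1$, $\kappa$ and $\sigma>0$ are known.

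\begin{assump}\label{a:C}
$\bC$ belongs to the set $\calC$ of positive semi-definite matrices with unit diagonal and rank $r$ whose nonzero eigenvalues lie in $[b/\kappa,\kappa b]$.
\end{assump}

\begin{assump}\label{a:H}
The matrices $\bH_s$ and $\bTheta_s$ are non-random. Each $\bH_s$ is diagonal with entries in $[1,\kappa]$. Each $\bTheta_s$ is symmetric and $k$-sparse, with entries of any size.
\end{assump}

\begin{assump}\label{a:E}
The $\bE_s$ are independent and symmetric, with independent $N(0,\sigma^2)$ entries on and above the diagonal.
\end{assump}

Write $\bL_s=\bH_s\bC\bH_s$, and let $\calM(\bC)$ be the set of matrices $\bH\bC\bH+\bTheta$ allowed by Assumption~\ref{a:H}. We factor $\bC=\bU\bU^\top$, where $\bU$ has unit rows $u_1,\dots,u_n\in\RR^r$. Grouping equal rows gives the block form $\bC=\bZ\bOmega\bZ^\top$, with a membership matrix $\bZ\in\{0,1\}^{n\times K}$. Our upper bounds allow any $K$. Our lower bounds use at most $r+1$ groups, all of size of order $b$.

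\begin{rmk}
Since $\bC$ has trace $n$, Assumption~\ref{a:C} amounts to the bounded condition number assumed by \citet{CXZZ}. They also allow sub-Gaussian noise and a different scale in each view, so our lower bounds apply to their larger model. The pairs $(\bH_s,\bTheta_s)$ are incidental parameters in the sense of \citet{NS}.
\end{rmk}

\section{Consensus Graph Learning from Many Views}\label{sec:method}

We estimate each entry $\bC_{ij}$, $i\ne j$, separately. The first step turns each view into $N$ independent measurements of $\bC_{ij}$, all but $k$ of which are nearly unbiased. The second step combines these measurements.

\subsection{Removing the Degrees}
Assign each node other than $i,j$ independently and uniformly to one of $N$ anchor sets $I_1,\dots,I_N$, and put $\omega=b/N$. Let $\Gamma$ be the positively oriented circle in $\mathbb C$ with diameter $[1/(8\kappa),3\kappa^3]$. For a complex symmetric matrix $\bA$ and complex vectors $x,x'$, define
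\[
\bQ=\frac1{2\pi\mathrm i}\oint_\Gamma z^{-1}(z\bI-\bA)^{-1}dz,\qquad
g(\bA,x,x')=\frac{x^\top\bQ x'}{(x^\top\bQ x)^{1/2}(x'^\top\bQ x')^{1/2}} .
\]
We use principal square roots, and set $g=0$ where it is undefined. For a symmetric matrix $\bM$, let
\[
\xi_a(\bM)=\big(\bM_{I_aI_a}/\omega,\ \bM_{I_ai}/\sqrt\omega,\ \bM_{I_aj}/\sqrt\omega\big).
\]
For a typical anchor set, $g(\xi_a(\bL_s))=\bC_{ij}$ whatever the degrees are. This is the Nystr\"om formula followed by normalization. Different anchor sets use different entries, so $\bTheta_s$ affects at most $k$ of them.

Two known devices handle the noise. The first splits a Gaussian observation into independent copies \citep[e.g.][]{Nem}. If $\bG_1,\dots,\bG_D$ are simulated independent copies of $\bE_s$ with average $\bar\bG$, then
\begin{equation}\label{eq:clone}
\bW_s^{(u)}=\bW_s+\sqrt D\,(\bG_u-\bar\bG),\qquad u\in[D],
\end{equation}
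are independent, with mean $\EE\bW_s$ and noise variance $D\sigma^2$. The second adds imaginary noise to cancel the bias of an analytic function \citep{Stef}. With $D=3$ and further independent copies $\bG'_{s,u}$ of $\bE_s$, we set
\begin{equation}\label{eq:X}
X^{(u)}_{s,a}=\operatorname{Re}\,g\big(\xi_a(\bW_s^{(u)}+\mathrm i\sqrt3\,\bG'_{s,u})\big),\qquad u=1,2,3 .
\end{equation}

\subsection{Leave-$k$-out Weighting}
For $\tau>0$ and $y,y'\in\RR^N$, define
\begin{equation}\label{eq:F}
F(y,y')=\sum_{A\subset[N],\,|A|\le k}\ \prod_{a\in A}\frac{y_ay'_a}{\tau^2}\ \sum_{l\notin A}y_l .
\end{equation}
When $y=y'$, a large coordinate gives large weight to the sums that omit it. As a result, $k$ outlying coordinates cannot change the sign of $F$.

\begin{lemma}\label{lem:F}
Let $N\ge196k^2$ and $d\ge4k\tau/N$. If all but at most $k$ coordinates of $y$ lie in $[2d/3,4d/3]$, then $F(y,y)\ge\tau$ and $F(-y,-y)\le-\tau$.
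\end{lemma}

A median has the same robustness. The advantage of $F(y,y)$ is that it is a polynomial, of degree $2k+1$. It can therefore be estimated without bias in each view and averaged over views. Algorithm~\ref{alg} searches for the value at which this average changes sign.

\begin{algorithm}[ht]
\caption{Estimation of $\bC_{ij}$}\label{alg}
\begin{algorithmic}[1]
\State Set $N=\lfloor b/(C_1\ell)\rfloor$, $\tau=(C_2\ell N^{k+1}/m)^{1/(4k+2)}$ and $\delta=4k\tau/N$.
\State Compute \eqref{eq:X}. Let $\theta_0$ be a median of $X^{(3)}_{1,1},\dots,X^{(3)}_{1,N}$.
\State Put $Y_{s,a}=[(X^{(1)}_{s,a}-\theta_0)/(4\sigma)]_{[-1/2,1/2]}$. Define $Y'_{s,a}$ likewise from $X^{(2)}_{s,a}$.
\State Let $\bar Y$ be the average of all $Y_{s,a}$. If $\tau\ge1$, return $\theta_0+4\sigma\bar Y$.
\State Split the views into $\lceil80\ell\rceil$ equal batches, as large as possible.
\State For each $t\in\delta\mathbb Z$ with $|t-\bar Y|\le10k/N$, average $F(Y_s-t\bone,Y'_s-t\bone)$ over each batch.
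\State Let $\hat t$ be the largest such $t$ for which more than half of the averages are positive, or $\bar Y$ if there is none. Return $\theta_0+4\sigma\hat t$.
\end{algorithmic}
\end{algorithm}

Here $C_1$ and $C_2$ are large constants, and we set $\hat\bC_{ii}=1$. The value \eqref{eq:F} is the sum of the coefficients of $z^jw$, $0\le j\le k$, in $\prod_a(1+zy_ay'_a/\tau^2+wy_a)$, so it takes $O(Nk)$ operations. The grid has $O(m)$ points. The estimator thus needs a number of arithmetic operations and eigendecompositions that is polynomial in $n$ and $m$, uniformly in $k$.

\section{Theory}\label{sec:theory}

Assumptions~\ref{a:C}--\ref{a:E} are in force throughout. Suprema range over all parameters that they allow, and infima range over all estimators, possibly randomized.

\subsection{Minimax Rate for the Consensus Graph}

\begin{theorem}\label{thm:lower}
Suppose that $b\ge C_0k$ for a large constant $C_0$, and that $\eps_m\le2$, which is automatic if $\sigma\le1$. Then
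\[
\inf_{\hat\bC}\,\sup\ \PP\big(\|\hat\bC-\bC\|_\infty\ge c_1\ell^{-5}\eps_m\big)\ge\frac13 .
\]
This remains true when it is known that $\bH_s=\bI$ for all $s$.
\end{theorem}

\begin{theorem}\label{thm:upper}
Suppose that $\sigma^2r\le c_0$ and $b\ge C_0\ell(k+\ell^2)$, for a small constant $c_0$ and a large constant $C_0$. With probability at least $1-(mn)^{-2}$, the output of Algorithm~\ref{alg} satisfies
\[
\|\hat\bC-\bC\|_\infty\le C_3\,\ell\,\eps_m .
\]
\end{theorem}

Under the conditions of Theorem~\ref{thm:upper}, there are three regimes.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
\hline
Number of views & Squared minimax error, up to powers of $\ell$\\ \hline
$m\le b/k^2$ & $\sigma^2/(bm)$\\
$b/k^2\le m\le b^{k+1}$ & $\sigma^2k^2/b^2$\\
$m\ge b^{k+1}$ & $(\sigma^2k^2/b^2)\,(b^{k+1}/m)^{1/(2k+1)}$\\ \hline
\end{tabular}
\end{center}
For fixed $r$ and $k$, these conditions allow $m$ to be as large as $\exp(cn^{1/3})$, so they cover all three regimes.

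For comparison, Theorem~1 of \citet{CXZZ} bounds the squared entrywise error of the $\hat\bL_s$, averaged over views, by a multiple of $\sigma^2(r^3/m+r^2k\log n/n)$ when $m\lesssim r$. For the consensus matrix, Theorem~\ref{thm:upper} gives at most a multiple of $\ell^2\sigma^2\{r/(nm)+r^2k^2/n^2\}$. Our noise condition is also weaker than the condition $\sigma^2r^2(r+m)\lesssim1$ that they use for \eqref{eq:source}.

\begin{rmk}
The case $k=1$ shows where the exponent comes from. Let $v=(B/d)\bone\in\RR^d$ be a change in one row of $\bC$, and let $I$ be uniform on $[d]$. The vectors $v-(B/2)e_I$ and $(B/2)e_I$ have the same mean and covariance. After adding unit Gaussian noise, their $\chi^2$-divergence is of order $B^6$ as $B\to0$, which suggests $B^2\approx m^{-1/3}$. This reflects the approximation $e^z\approx(1+z/2)/(1-z/2)$. With $k$ biased entries one can use the Pad\'e approximant of degree $k$. The difficulty is to realize it by positive measures while keeping the sharp power of $d$. Lemma~\ref{lem:mask} does this.
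\end{rmk}

\subsection{Exact Recovery of the Groups}
Let $\gamma(\bOmega)=\min_{a\ne a'}\max_{l}|\bOmega_{al}-\bOmega_{a'l}|$ be the separation between groups.

\begin{corollary}\label{cor}
Assume the conditions of Theorem~\ref{thm:upper}.
\begin{enumerate}
\item[(i)] If $\gamma(\bOmega)>4C_3\ell\eps_m$, the partition can be recovered exactly with probability at least $1-(mn)^{-2}$.
\item[(ii)] For every $0<\gamma\le2c_1\ell^{-5}\eps_m$, there is an $\bOmega$ with $\gamma(\bOmega)=\gamma$ for which every procedure has worst-case failure probability at least $1/3$. This holds even if $\bOmega$ is known.
\end{enumerate}
\end{corollary}

The required number of views therefore jumps. Fix $r$, $k$ and a small $\sigma$, let $n\to\infty$, and take $\gamma=\sigma b^{-a}$. For $1/2<a<1$, exact recovery takes $b^{2a-1+o(1)}$ views. For $a>1$ it takes $b^{k+1+(4k+2)(a-1)+o(1)}$ views. At $a=1$ the exponent jumps from $1$ to $k+1$.

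\subsection{The Cost of Unknown Degrees}
In the range of Theorem~\ref{thm:upper}, unknown degrees cost at most logarithmic factors. This changes when $m\to\infty$ on a fixed graph. Let
\[
R_m=\inf_{\hat\bC}\,\sup\ \EE\|\hat\bC-\bC\|_\infty^2,
\]
and let $R_m^0$ be the same risk in the submodel with $\bH_s=\bI$ for all $s$.

\begin{theorem}\label{thm:limit}
Fix $n$, $r\ge2$, $k\ge1$ and any $\sigma>0$, with $n\ge C_0r^2k$. There is a constant $C$, depending on $n,r,k,\sigma,\kappa$, such that for all large $m$,
\begin{align*}
m^{-1/(2k+2)}e^{-C\log m/\log\log m}\ &\le\ R_m\ \le\ m^{-1/(2k+2)}(\log m)^C,\\
m^{-1/(2k+1)}(\log m)^{-C}\ &\le\ R_m^0\ \le\ m^{-1/(2k+1)}(\log m)^C .
\end{align*}
\end{theorem}

The condition on $n$ has the same form as the sparsity condition of \citet{CXZZ}. Since $n$ is fixed, the same exponents hold for the Frobenius loss. Thus the second term in \eqref{eq:source} can be replaced by one that tends to zero, but not by one of order $1/m$. The extra loss from the degrees occurs at weak edges of $\bOmega$. There the biases conceal the moments up to order $2k$, and a small change in the distribution of the degrees conceals the next odd moment.

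\section{Discussion}\label{sec:discuss}

Within our assumptions, sparse biases are the main limit on what many views can achieve. This has consequences for study design. On the plateau, adding sources improves the worst-case error by at most logarithmic factors, whereas reducing $\sigma$ or $k$ improves the rate in proportion.

Our upper bounds use Gaussian noise of known variance and biases that do not depend on the noise. We have not optimized the logarithmic factors. We do not determine how the Frobenius risk depends on $n$, nor the number of views at which the exponent passes from $1/(2k+1)$ to $1/(2k+2)$. The estimator used for Theorem~\ref{thm:limit} is not claimed to be computationally efficient.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\varphi$ be the standard Gaussian density on $\RR^d$. Let $t\in\mathbb C^d$ have independent circular Gaussian coordinates with $\EE|t_j|^2=1$. For a compactly supported signed measure $\lambda$, direct integration gives
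\begin{equation}\label{eq:fock}
\int\frac{(\lambda*\varphi)^2}{\varphi}=\iint e^{x^\top x'}d\lambda(x)\,d\lambda(x')
=\sum_{\alpha}\frac{(\int x^\alpha d\lambda)^2}{\alpha!}
=\EE\Big|\int e^{x^\top t}d\lambda(x)\Big|^2 .
\end{equation}

\begin{lemma}\label{lem:mask}
There is an absolute constant $c_*>0$ with the following property. Let $v\in\RR^d\setminus\{0\}$, $B=\|v\|_1$, $q=\|v\|_2^2/B^2$, $k\ge1$ and $0<\eta\le1/2$. Suppose that
\[
B\le\frac{c_*}{k^3\{k+\log(1/\eta)\}}\min\big\{1,(\eta/q^{k+1})^{1/(4k+2)}\big\}.
\]
Then there are random vectors $\Theta_+,\Theta_-$, each with at most $k$ nonzero coordinates, such that the $\chi^2$-divergence of $v+\Theta_-+E$ from $\Theta_++E$ is at most $\eta$. Here $E$ is an independent standard Gaussian vector.
\end{lemma}

\begin{proof}
Constants in this proof are absolute. Changing signs of coordinates, assume $v\ge0$ and put $\pi=v/B$. Then $\sum_j\pi_j=1$ and $\sum_j\pi_j^2=q\le1$. Let $J=\lceil C'\{k+\log(1/\eta)\}\rceil$ and $\tau=20k^2JB$. We choose $C'$ large and then $c_*$ small. In particular, $k\tau$ is as small as we wish.

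\emph{Step 1: two measures on the line.} Bernstein's inequality states that $|f'(0)|\le(J/\tau)\max_{[-\tau,\tau]}|f|$ for polynomials $f$ of degree at most $J$. By the Hahn--Banach theorem, there is a signed measure $\nu$ on $[-\tau,\tau]$ with
\[
\int f\,d\nu=Bf'(0)\quad(\deg f\le J),\qquad \|\nu\|\le BJ/\tau=1/(20k^2).
\]
Replacing $\nu$ by its odd part keeps these properties, so assume that $\nu$ is odd. Let $p=1/(2k)$ and $G=(1-p)\delta_0+p|\nu|/\|\nu\|$. Then $G$ is a symmetric probability measure, and
\begin{equation}\label{eq:dens}
\Big|\frac{d\nu}{dG}\Big|\le\frac1{10k},\qquad
\Big|\frac{d(G-\delta_0)}{dG}\Big|+\frac{d\delta_0}{dG}\le\frac{1+p}{1-p}.
\end{equation}

\emph{Step 2: the priors.} Define measures on $\RR^k$ by
\[
\mu_\pm=\sum_{A,D}\frac{(2k-2|A|-|D|)!}{(2k-2|A|)!}\
\bigotimes_{a\in A}(G-\delta_0)\ \bigotimes_{a\in D}(\pm\nu)\ \bigotimes_{a\notin A\cup D}\delta_0 ,
\]
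where $A,D$ range over disjoint subsets of $[k]$. The terms with $D=\emptyset$ sum to $G^{\otimes k}$. Every other term has total mass zero and coefficient at most one. By \eqref{eq:dens}, the sum of these other terms has a density with respect to $G^{\otimes k}$ of absolute value at most
\[
\Big\{\Big(1+\frac1{10k}\Big)^k-1\Big\}\Big(\frac{1+p}{1-p}\Big)^k\le3(e^{0.1}-1)<\frac12 .
\]
Hence $\mu_\pm$ are probability measures, and $\mu_\pm(\{0\})\ge(1-p)^k/2\ge1/4$. Draw $Y\sim\mu_\pm$ and, independently, i.i.d.\ indices $I_1,\dots,I_k$ from $\pi$. Put $\Theta_\pm=\sum_aY_ae_{I_a}$.

\emph{Step 3: generating functions.} Define
\[
z=v^\top t,\qquad \tilde z=\sum_j\pi_j\int e^{yt_j}d\nu(y),\qquad w=\sum_j\pi_j\int(e^{yt_j}-1)\,dG(y).
\]
The moment generating function of $\Theta_\pm$ at $t$ is $P(w,\pm\tilde z)$, where
\[
P(w,z)=\sum_{h=0}^k\binom kh w^{k-h}P_h(z),\qquad P_h(z)=\sum_{j=0}^h\binom hj\frac{(2h-j)!}{(2h)!}z^j .
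\]
The $P_h$ are the diagonal Pad\'e numerators of the exponential \citep{BGM}. Repeated integration by parts gives the classical identity
\[
e^zP_h(-z)-P_h(z)=\frac{(-1)^hz^{2h+1}}{(2h)!}\int_0^1e^{uz}u^h(1-u)^h\,du .
\]
Consequently,
\begin{equation}\label{eq:pade}
|e^zP(w,-z)-P(w,z)|\le e^{|z|}\,|z|\,(|w|+|z|^2)^k .
\end{equation}
The density of $\Theta_++E$ is at least $\varphi/4$. By \eqref{eq:fock}, the divergence is therefore at most $4\,\EE|e^zP(w,-\tilde z)-P(w,\tilde z)|^2$.

\emph{Step 4: moments.} All $L^s$ norms below are over $t$. From $\|t_j\|_{L^s}\le\sqrt s$ for $s\ge2$ and $l!\ge(l/e)^l$, we get $\|(\tau t_j)^l/l!\|_{L^{8k}}\le(e\tau\sqrt{8k})^l$. We may assume $e\tau\sqrt{8k}\le1/2$.

The power series of $\tilde z-z$ has only terms of degree above $J$. The summands of $w$ are independent and centered, and their series start at degree two because $G$ is symmetric. Symmetrization and the inequalities of Khintchine and Minkowski give $\|\sum_j\zeta_j\|_{L^s}\le C\sqrt s\,(\sum_j\|\zeta_j\|_{L^s}^2)^{1/2}$ for independent centered $\zeta_j$. Thus
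\[
\|\tilde z-z\|_{L^{8k}}\le2^{-J},\qquad \|w\|_{L^{8k}}\le Ck^{3/2}\tau^2\sqrt q,\qquad \|z\|_{L^s}\le B\sqrt{sq},\qquad\|e^{|z|}\|_{L^8}\le C .
\]
By H\"older's inequality with exponents $8,8,4$, the right side of \eqref{eq:pade} has $L^2$ norm at most
\[
CB\sqrt q\,(Ck^{3/2}\tau^2\sqrt q)^k\le q^{(k+1)/2}(Ck\tau)^{2k+1}.
\]
The coefficients of $P$ are nonnegative and at most those of $(1+w+z)^k$. Hence
\[
|P(w,\pm\tilde z)-P(w,\pm z)|\le k|\tilde z-z|\,(1+|w|+|z|+|\tilde z-z|)^k .
\]
By H\"older's inequality again, replacing $\tilde z$ by $z$ costs at most $C^k2^{-J}$ in $L^2$. The divergence is thus at most $8q^{k+1}(Ck\tau)^{4k+2}+C^k4^{-J}$. Our choices of $C'$ and $c_*$ make each term at most $\eta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $0<\theta\le c_1\ell^{-5}\eps_m$. Split the nodes into sets $V_1,\dots,V_r$ of size $\lfloor b\rfloor$ or $\lceil b\rceil$, with $1\in V_1$. Give the nodes of $V_a$, $a\ge2$, the vector $e_a$. Split $V_1\setminus\{1\}$ into two nearly equal halves, and give them the vectors
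\[
u^\pm=\sqrt{1-\theta^2}\,e_1\pm\theta e_2 .
\]
Let $\bC^\pm$ be the Gram matrix obtained when node $1$ receives $u^\pm$. In both cases $\|\bU^\top\bU-b\bI\|\le1+C\theta b$, so $\bC^\pm\in\calC$ when $C_0$ is large and $c_1$ is small. Also $\|\bC^+-\bC^-\|_\infty=2\theta$. Take $\bH_s=\bI$.

Let $v$ list the nonzero upper triangular entries of $(\bC^+-\bC^-)/\sigma$. It has at most $3b$ coordinates. At least $b/2$ of them equal $2\theta/\sigma$, and the others equal $\pm2\theta^2/\sigma$. Thus $\|v\|_1\le6b\theta/\sigma$ and $q\le\|v\|_\infty/\|v\|_1\le2/b$.

It suffices to find priors on the biases under $\bC^+$ and $\bC^-$ for which the two laws of the data have $\chi^2$-divergence at most $e^{0.1}-1$. Their total variation distance is then at most $1/6$, and Le Cam's two-point bound gives the theorem.

If the first term of \eqref{eq:rate} is the larger one, use no biases. The divergence is $\exp(m\|v\|_2^2)-1$, and $m\|v\|_2^2\le24c_1^2$.

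Otherwise,
\[
b\theta/\sigma\le\sqrt2\,c_1k\ell^{-5}\min\big\{1,(b^{k+1}/m)^{1/(4k+2)}\big\}.
\]
If $k\le2\ell$, Lemma~\ref{lem:mask} applies with $\eta=1/(10m)$. Use the bias $\sigma\Theta_\mp$ under $\bC^\pm$, independently in each view. The divergence is at most $(1+\eta)^m-1$.

If $k>2\ell$, put $k_0=\lceil\ell\rceil$ and $h=\lfloor k/k_0\rfloor\ge k/(4\ell)$. Cut $v$ into $h$ pieces of at most $4b/h$ coordinates. Each piece has $1$-norm at most $Cc_1\ell^{-4}$. With $\eta=1/(10mh)$ we have $\eta^{1/(4k_0+2)}\ge1/2$, so Lemma~\ref{lem:mask} applies to each piece with sparsity $k_0$. Use these priors independently over pieces and views. Each view then has at most $hk_0\le k$ biased entries, and the divergence is at most $(1+\eta)^{mh}-1$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor}}

\begin{proof}[Proof of Lemma~\ref{lem:F}]
Let $S$ be the set of exceptional coordinates. Put
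\[
w_A=\prod_{a\in A}\frac{y_a^2}{\tau^2},\qquad Z=\sum_{|A|\le k}w_A\ge1,\qquad \rho^2=\tau^2+\sum_{a\notin S}y_a^2 .
\]
Fix $l\in S$. Let $Z_l$ and $Z_l'$ be the sums of $w_A$ over the sets $A\not\ni l$ with $|A|\le k$ and with $|A|\le k-1$, respectively. A set of size $k$ that omits $l$ contains an element outside $S$. Hence $Z_l\le Z_l'\rho^2/\tau^2$, and
\[
Z=Z_l+Z'_l\,y_l^2/\tau^2\ge Z_l(1+y_l^2/\rho^2)\ge2Z_l|y_l|/\rho .
\]
The summand $y_l$ contributes $y_lZ_l$ to \eqref{eq:F}, which is at most $Z\rho/2$ in absolute value. The summands outside $S$ contribute at least $Z(N-2k)\,2d/3$. Since $\rho\le\tau+4d\sqrt N/3$,
\[
\frac{F(y,y)}Z\ge\frac{2d}3\big(N-2k-k\sqrt N\big)-\frac{k\tau}2\ge\frac{Nd}2-\frac{k\tau}2\ge\tau .
\]
The second claim follows because $F$ is odd.
\end{proof}

Fix $i\ne j$. Call an anchor set $I$ \emph{regular} if $|I|\le2r\omega$ and the eigenvalues of $\omega^{-1}\sum_{l\in I}u_lu_l^\top$ lie in $[1/(4\kappa),2\kappa]$.

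We use the matrix Chernoff inequality \citep{Tropp} in the following form. Let $\bS$ be a sum of independent positive semi-definite $r\times r$ matrices of norm at most one, with $\mu_-\bI\preceq\EE\bS\preceq\mu_+\bI$. Then its spectrum lies in $[\mu_-/2,2\mu_+]$ with probability at least $1-2re^{-\mu_-/8}$. We apply it with $\mu_-=\omega/(2\kappa)$ and $\mu_+=\kappa\omega$, and we apply its scalar case to $|I|$. Since $\omega\ge C_1\ell$, all anchor sets are regular with probability at least $1-(mn)^{-8}$ if $C_1$ is large. We condition on such a choice of anchor sets.

\begin{lemma}\label{lem:anchor}
Suppose that $I_a$ is regular and $\xi_a(\bTheta_s)=0$. Let $X=X^{(u)}_{s,a}$, and let $\mathcal I$ be a fixed interval of length $4\sigma$ containing $[\bC_{ij}-\sigma,\bC_{ij}+\sigma]$. If $c_0$ is small enough, then
\[
\PP(|X-\bC_{ij}|>\sigma)\le Ce^{-c\omega},\qquad |\EE[X]_{\mathcal I}-\bC_{ij}|\le C\sigma e^{-c\omega},
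\]
with $c,C$ independent of $C_1$.
\end{lemma}

\begin{proof}
Write $\xi=\xi_a(\bL_s)=(\bA,x_i,x_j)$. Let $\bX$ consist of the rows of $\bH_s\bU/\sqrt\omega$ indexed by $I_a$. Then $\bA=\bX\bX^\top$, and $x_p=(\bH_s)_{pp}\bX u_p$ for $p\in\{i,j\}$. The $r$ nonzero eigenvalues of $\bA$ lie in $[1/(4\kappa),2\kappa^3]$, so $\bQ$ is the pseudoinverse of $\bA$ and $\bX^\top\bQ\bX=\bI$. It follows that $x_p^\top\bQ x_q=(\bL_s)_{pq}$ for $p,q\in\{i,j\}$, and that $g(\xi)=\bC_{ij}$.

Give triples the norm $\|(\bA,x,x')\|=\max(\|\bA\|,\|x\|_2,\|x'\|_2)$. We have $\|\xi\|\le C$ and $x_p^\top\bQ x_p\ge1$, and the spectrum of $\bA$ is at distance at least $1/(8\kappa)$ from $\Gamma$. By the resolvent identity, there is $\rho=\rho(\kappa)>0$ such that $g$ is holomorphic and $C$-Lipschitz on the complex ball of radius $2\rho$ about $\xi$.

Now $X=\operatorname{Re}g(\xi+\zeta)$, where $\zeta$ is Gaussian and has the same law as $e^{\mathrm i\phi}\zeta$ for every real $\phi$. It is a $C\sigma/\sqrt\omega$-Lipschitz function of a standard Gaussian vector. The usual bound for the norm of a Gaussian matrix and $|I_a|\le2r\omega$ give $\EE\|\zeta\|\le C\sigma\sqrt r\le\rho/2$. By Gaussian concentration, $\PP(\|\zeta\|>\rho)\le e^{-c\omega}$.

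Let $\Pi\zeta=\zeta\min(1,\rho/\|\zeta\|)$ and $\tilde X=\operatorname{Re}g(\xi+\Pi\zeta)$. The map $\Pi$ commutes with multiplication by $e^{\mathrm i\phi}$. Averaging over $\phi$ and using the mean value property gives $\EE\tilde X=\bC_{ij}$. Since $\Pi$ is $2$-Lipschitz, Gaussian concentration also gives $\PP(|\tilde X-\bC_{ij}|>x\sigma)\le2e^{-c\omega x^2}$. We have $X=\tilde X$ whenever $\|\zeta\|\le\rho$, which proves the first claim. The second follows from
\[
|\EE[X]_{\mathcal I}-\bC_{ij}|\le4\sigma\,\PP(\|\zeta\|>\rho)+\EE\big(|\tilde X-\bC_{ij}|-\sigma\big)_+ .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $C_1,C_2$ large, and then $C_0$ so large that $N\ge200(k+\ell^2)$. By Lemma~\ref{lem:anchor}, $|\theta_0-\bC_{ij}|\le\sigma$ with probability at least $1-(mn)^{-8}$. Condition on such a $\theta_0$, which is independent of the first two copies. Put $\vartheta=(\bC_{ij}-\theta_0)/(4\sigma)\in[-1/4,1/4]$.

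All the variables $Y_{s,a},Y'_{s,a}$ are now independent, and $\EE Y_{s,a}=\EE Y'_{s,a}$. In each view, all but at most $k$ of these $N$ means lie within $\beta=(mn)^{-3}$ of $\vartheta$. By Hoeffding's inequality, with probability at least $1-2(mn)^{-8}$,
\begin{equation}\label{eq:mean}
|\bar Y-\vartheta|\le k/N+\beta+2\sqrt{\ell/(mN)} .
\end{equation}
Since $\ell N\le b$, we have $\tau\le C(b^{k+1}/m)^{1/(4k+2)}$. If $\tau\ge1$, the minimum in \eqref{eq:rate} is therefore at least a constant. As $N\asymp b/\ell$, \eqref{eq:mean} then gives $4\sigma|\bar Y-\vartheta|\le C\ell\eps_m$.

Suppose now that $\tau<1$. Then $m>C_2\ell N^{k+1}$, so $k\le\ell$ and $N\ge200k^2$. Moreover, \eqref{eq:mean} gives $|\bar Y-\vartheta|\le2k/N$. Fix $t\in\delta\mathbb Z$ with
\begin{equation}\label{eq:grid}
\delta\le|t-\vartheta|\le12k/N .
\end{equation}
Let $y=\EE Y_s-t\bone$ and $F_s=F(Y_s-t\bone,Y_s'-t\bone)$. By independence, $\EE F_s=F(y,y)$. Since $\beta\le\delta/3$, Lemma~\ref{lem:F} with $d=|t-\vartheta|$ shows that $\EE F_s$ has the sign of $\vartheta-t$ and absolute value at least $\tau$.

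To bound the variance, write $F_s=\sum_{h=0}^kU_h/(h!\,\tau^{2h})$, where
\[
U_h=\sum_{a_0,\dots,a_h\ \rm distinct}(Y_{s,a_0}-t)\prod_{p=1}^h(Y_{s,a_p}-t)(Y'_{s,a_p}-t).
\]
Each summand is a product of $h+1$ independent factors bounded by one, with means $y_{a_0},y_{a_1}^2,\dots,y_{a_h}^2$. Also $\sum_ay_a^2\le\sum_a|y_a|\le14k\le\sqrt N$.

Split every factor into its mean and its centered part. This writes $U_h$ as a sum of $2^{h+1}$ terms. Consider a term with $u$ centered factors. Summing over the other indices leaves at most $N^u$ products of centered factors, with coefficients bounded by $N^{(h+1-u)/2}$. Each product has second moment at most one, and two products are orthogonal unless they use the same set of indices. The term thus has second moment at most $u!\,N^{h+1}$. Therefore
\[
(\EE F_s^2)^{1/2}\le\sum_{h=0}^k\frac{2^{h+1}\sqrt{(h+1)!}}{h!}\,\frac{N^{(h+1)/2}}{\tau^{2h}}\le C\,\frac{N^{(k+1)/2}}{\tau^{2k}},
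\]
with an absolute constant $C$.

Each batch has at least $m/(200\ell)$ views. By Chebyshev's inequality, its average fails to have the sign of $\vartheta-t$ with probability at most $C\ell N^{k+1}/(m\tau^{4k+2})=C/C_2\le1/4$. By Hoeffding's inequality, more than half of the batches have the correct sign, except with probability $(mn)^{-10}$. At most $7m$ grid points satisfy \eqref{eq:grid}, so we may assume that this holds for all of them.

The grid searched by the algorithm lies within $12k/N$ of $\vartheta$ and contains a point of $[\vartheta-2\delta,\vartheta-\delta]$. Hence $|\hat t-\vartheta|\le2\delta$, and $|\hat\bC_{ij}-\bC_{ij}|\le32\sigma k\tau/N\le C\ell\eps_m$. A union bound over the pairs $(i,j)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For (i), put two nodes together when their rows of $\hat\bC$ differ by at most $2C_3\ell\eps_m$ in every coordinate. For (ii), take $\theta=\gamma/2$ in Appendix~\ref{app:lower}. The matrices $\bC^\pm$ have different partitions and the same $\bOmega$, whose separation is $2\theta$.
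\end{proof}

\section{Proof of Theorem~\ref{thm:limit}}

In this section constants may depend on $n,r,k,\sigma,\kappa$, and $m$ is large. The lower bound on $R_m^0$ follows from Theorem~\ref{thm:lower}, because $\eps_m\to0$.

\subsection{Lower Bound on $R_m$}
Let $I_1,\dots,I_k$ be independent and uniform on $[d]$. For a polynomial $f$ on $\RR^d$, define
\[
\bar f(x,y)=\EE f\Big(x\bone+\sum_{a=1}^ky_ae_{I_a}\Big),\qquad x\in\RR,\ y\in\RR^k .
\]

\begin{lemma}\label{lem:hermite}
If $\deg f\le2k+1$ and $\bar f(1,y)=\bar f(-1,y)=0$ for all $y$, then $\bar f\equiv0$.
\end{lemma}

\begin{proof}
When $y_a=0$, the argument of $f$ does not depend on $I_a$. Hence $\partial_x\bar f=d\,\partial_{y_a}\bar f$ on that hyperplane. Writing $\bar f=\sum_\alpha f_\alpha(x)y^\alpha$, this says that
\begin{equation}\label{eq:shift}
f_\alpha'=d\,f_{\alpha+e_a}\qquad\text{whenever }\alpha_a=0 .
\end{equation}
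By assumption, every $f_\alpha$ vanishes at $\pm1$. Let $\alpha$ have $l$ coordinates that are at least two, with the other $k-l$ equal to zero. By \eqref{eq:shift}, $f_\alpha$ and its first $k-l$ derivatives vanish at $\pm1$. This gives $2k-2l+2$ zeros with multiplicity, while $\deg f_\alpha\le2k+1-2l$. So $f_\alpha\equiv0$. By \eqref{eq:shift} again, every other coefficient is a multiple of a derivative of one of these.
\end{proof}

\emph{Changing the biases.} Let $Y$ be uniform on $[-1,1]^k$, and let $0<\delta\le1$. Let $\mathcal V_0$ and $\mathcal V_1$ be the spaces of all $\bar f$ with $\deg f\le2k+1$ and with $f$ even or odd, respectively. On either space, $\bar f(1,\cdot)\equiv0$ implies $\bar f(-1,\cdot)\equiv0$ by parity. By Lemma~\ref{lem:hermite}, $\{\EE\bar f(1,Y)^2\}^{1/2}$ is therefore a Hilbert norm on each of these finite-dimensional spaces. The Riesz representation gives polynomials $g_0,g_1$, bounded by $C\delta$ on $[-1,1]^k$, with
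\begin{equation}\label{eq:g}
\EE\{g_j(Y)\bar f(1,Y)\}=\EE\{\bar f(1+\delta,Y)-\bar f(1,Y)\},\qquad\bar f\in\mathcal V_j,\quad j=0,1 .
\end{equation}
Taking $f=1$ shows that $\EE g_0(Y)=0$.

\emph{Changing the degrees.} Let $h$ be uniform on $[1,\kappa]$ and independent of $Y$. Let $J=\lceil2\log m/\log\log m\rceil$ and $J'=2J+2k+1$. The orthonormal Legendre polynomials $p_l$ on $[1,\kappa]$ are bounded by $C^l$ on $[-\kappa,\kappa]$, by their three-term recurrence. Set
\[
\psi=\sum_{l\le J'}\tfrac12\,\EE\{p_l(h)-p_l(-h)\}\,p_l .
\]
Then $|\psi|\le C_4^J$ on $[1,\kappa]$ for some $C_4>1$, and
\begin{equation}\label{eq:psi}
\EE\{\psi(h)h^l\}=\begin{cases}\EE h^l,&l\text{ odd},\\0,&l\text{ even},\end{cases}\qquad 0\le l\le J' .
\end{equation}
Take $\delta=cC_4^{-J}$ with $c$ small. The function
\[
\varrho(h,Y)=1+\{1-\psi(h)\}g_0(Y)+\psi(h)g_1(Y)
\]
is then nonnegative, and it has mean one.

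\emph{The two hypotheses.} Use the sets $V_1,\dots,V_r$ of Appendix~\ref{app:lower}. Give $V_2$ the vector $x\theta e_1+\sqrt{1-x^2\theta^2}\,e_2$, and every other $V_a$ the vector $e_a$. For $x\in[1,2]$ and small $\theta$, the Gram matrix lies in $\calC$. Let the degree be $h$ on $V_1$ and $1$ elsewhere. On the $d=|V_1||V_2|$ entries between $V_1$ and $V_2$, add the bias $\theta h\sum_aY_ae_{I_a}$. The only entries of $\EE\bW_s$ that vary are those within $V_1$ and those between $V_1$ and $V_2$. They form the vector
\[
\xi=\Big(h^2\bone,\ \theta h\big(x\bone+\textstyle\sum_aY_ae_{I_a}\big)\Big).
\]
Under the first hypothesis, $x=1$ and $(h,Y)$ has density $\varrho$ with respect to the uniform law. Under the second, $x=1+\delta$ and $(h,Y)$ is uniform. In both cases the indices $I_a$ are independent of $(h,Y)$, and all these variables are drawn afresh in each view.

A monomial of degree $j$ in the first part of $\xi$ and degree $l$ in the second equals $\theta^lh^{2j+l}f(x\bone+\sum_aY_ae_{I_a})$, where $f$ is homogeneous of degree $l$. If $j\le J$ and $l\le2k+1$, then \eqref{eq:g} and \eqref{eq:psi} show that its mean under either hypothesis is
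\[
\theta^l\,\EE h^{2j+l}\,\EE\bar f(1+\delta,Y).
\]
These moments still agree after we center $\xi$ at its mean $\bar\xi$ under the second hypothesis. Every centered monomial of degrees $(j,l)$ is bounded by $C^j(C\theta)^l$.

By Jensen's inequality, the density of the noisy version of $\xi$ under the second hypothesis is at least $c$ times the $N(\bar\xi,\sigma^2\bI)$ density. By \eqref{eq:fock}, the $\chi^2$-divergence for one view is thus at most
\[
C\sum_{j>J\ \text{or}\ l>2k+1}\frac{C^j}{j!}\,\frac{(C\theta^2)^l}{l!}\le\frac{C^J}{J!}+C\theta^{4k+4}.
\]
The first term is $m^{-2+o(1)}$. With $\theta=cm^{-1/(4k+4)}$, the sum is at most $1/(10m)$. The two consensus matrices are at distance $\delta\theta$, so Le Cam's bound gives
\[
R_m\ge c\,\delta^2\theta^2\ge m^{-1/(2k+2)}e^{-C\log m/\log\log m}.
\]

\subsection{Upper Bounds}

\begin{lemma}\label{lem:stable}
Let $n\ge10\kappa r^2k$, $D=2(r+1)(k+1)$, $T\ge\kappa^2$ and $\bC,\bC'\in\calC$. For $s\in[m]$, let $\bM_s\in\calM(\bC)$ and $\bM_s'\in\calM(\bC')$ have entries bounded by $T$. Suppose that the averages over the two sequences of every monomial of degree at most $D$ differ by at most $\eta$, where $0<\eta\le c$. Then
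\[
\|\bC-\bC'\|_\infty\le CT^r\eta^{1/(2k+2)} .
\]
If all degrees in both sequences equal one, the exponent can be replaced by $1/(2k+1)$.
\end{lemma}

\begin{proof}
Write $\langle f\rangle$ and $\langle f\rangle'$ for the averages over the two sequences. Let $\tau=\eta^{1/(2k+2)}$ for the first claim and $\tau=\eta^{1/(2k+1)}$ for the second. The idea is to reweight the views by a polynomial so that the biases become small away from a few nodes.

\emph{Step 1: reweighting.} By a minor we mean an $(r+1)\times(r+1)$ minor, viewed as a polynomial in the entries of a symmetric matrix. Consider families $\calA$ of at most $k+1$ minors, no two of which share an entry, where $(p,q)$ and $(q,p)$ count as the same entry. Put
\[
w_\calA=\prod_{\rho\in\calA}\rho^2,\qquad S_\calA=\langle w_\calA\rangle+\langle w_\calA\rangle' .
\]
A minor that contains no biased entry vanishes, so $S_\calA=0$ when $|\calA|=k+1$. Choose $\calA$ to maximize $\tau^{-2|\calA|}S_\calA$. Since $S_\emptyset=2$, we have $|\calA|\le k$ and $S_\calA\ge2\tau^{2k}$.

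Define $\mathsf Ef=\langle w_\calA f\rangle/S_\calA$ and $\mathsf E'f=\langle w_\calA f\rangle'/S_\calA$. For a polynomial $f$ of degree at most $2(r+1)$ with bounded coefficients,
\begin{equation}\label{eq:tilt}
|\mathsf Ef-\mathsf E'f|\le C\eta\tau^{-2k}.
\end{equation}
As $\mathsf E1+\mathsf E'1=1$, both $\mathsf E1$ and $\mathsf E'1$ are at least $1/3$. Let $V$ be the set of row and column indices used by $\calA$, so that $|V|\le2k(r+1)$. Any minor $\rho$ whose rows avoid $V$ can be added to $\calA$. By maximality, such a minor satisfies
\begin{equation}\label{eq:minor}
\mathsf E\rho^2+\mathsf E'\rho^2\le\tau^2 .
\end{equation}

\emph{Step 2: the remaining biases are small.} If we delete at most $5kr\le b/(2\kappa)$ nodes, the remaining ones satisfy $\sum_lu_lu_l^\top\succeq b\bI/(2\kappa)$. By the Cauchy--Binet formula, they contain a set $A$ of size $r$ with $\det\bC_{AA}\ge c$. The same holds for $\bC'$.

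Let $\bM=\bL+\bTheta$ be a matrix from either sequence, and let $(p,q)$ be an entry with $p\notin V$. Delete $V$, $p$, $q$ and the at most $2k$ nodes touched by $\bTheta$. These are at most $5kr$ nodes, so we can choose $A$ as above. The minor of $\bM$ with rows $A\cup\{p\}$ and columns $A\cup\{q\}$ equals $\pm\bTheta_{pq}\det\bL_{AA}$, and $\det\bL_{AA}\ge c$. Hence $\bTheta_{pq}^2\le C\sum_\rho\rho(\bM)^2$, where the sum is over all minors whose rows avoid $V$. By \eqref{eq:minor},
\begin{equation}\label{eq:small}
\mathsf E\,\bTheta_{pq}^2+\mathsf E'\bTheta_{pq}^2\le C\tau^2\qquad(p\notin V).
\end{equation}

\emph{Step 3: recovering an entry.} For any $p,q$, define the polynomial
\[
\Phi_{pq}(\bM)=\sum_{A\cap V=\emptyset,\ |A|=r}\bM_{pA}\operatorname{adj}(\bM_{AA})\,\bM_{Aq}.
\]
It has degree $r+1$ and uses only entries with an index outside $V$. Bordered determinants of the rank-$r$ matrix $\bL$ vanish. Thus $\Phi_{pq}(\bL)=\lambda\bL_{pq}$, where $\lambda=\sum_A\det\bL_{AA}\in[c,C]$. Put $\tilde\tau=T^r\tau$. By \eqref{eq:small},
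\[
\Phi_{pq}(\bM)=\lambda\bL_{pq}+\Delta_{pq},\qquad \mathsf E\Delta_{pq}^2+\mathsf E'\Delta_{pq}^2\le C\tilde\tau^2 .
\]

Fix $i,j$, and let $\theta=\bC_{ij}$, $\theta'=\bC'_{ij}$ and $\mu=|\theta|+|\theta'|$. If $\theta\theta'<0$, apply \eqref{eq:tilt} to $\Phi_{ij}$. Since all degrees are at least one, this gives $|\theta-\theta'|=\mu\le C\tilde\tau$.

If $\theta\theta'\ge0$, take $f=\Phi_{ij}^2-\theta^2\Phi_{ii}\Phi_{jj}$. Then
\[
|\mathsf Ef|\le C(\mu\tilde\tau+\tilde\tau^2),\qquad
\big|\mathsf E'f-(\theta'^2-\theta^2)\,\mathsf E'(\lambda^2\bL_{ii}\bL_{jj})\big|\le C(\mu\tilde\tau+\tilde\tau^2).
\]
For the first claim, the right side of \eqref{eq:tilt} is $C\tau^2$. Therefore $\mu|\theta-\theta'|=|\theta'^2-\theta^2|\le C(\mu\tilde\tau+\tilde\tau^2)$. Together with $|\theta-\theta'|\le\mu$, this yields $|\theta-\theta'|\le C\tilde\tau$.

For the second claim, the right side of \eqref{eq:tilt} is $C\tau$. Take $f=\Phi_{ij}-\theta\Phi_{ii}$. Then $\mathsf Ef=O(\tilde\tau)$ and $\mathsf E'f=(\theta'-\theta)\mathsf E'\lambda+O(\tilde\tau)$, so again $|\theta-\theta'|\le C\tilde\tau$.
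\end{proof}

We can now define the estimator. Make $D$ copies of each view by \eqref{eq:clone}, and clip all their entries to $[-T,T]$, where $T=\log m$. Let $\bM_s$ equal $\bL_s$ off the support of $\bTheta_s$, and equal the mean of the clipped copies on that support. Then $\bM_s\in\calM(\bC)$ and $\|\bM_s\|_\infty\le T$. By the Gaussian tail bound, every clipped entry has mean within $1/m$ of the corresponding entry of $\bM_s$.

Estimate each monomial of degree at most $D$ by multiplying clipped entries from distinct copies, and average over the views. By Hoeffding's inequality, with probability at least $1-1/m$, all these estimates lie within $\eta_0=T^{D+1}/\sqrt m$ of the corresponding averages over $(\bM_s)$.

Let $\hat\bC$ be any member of $\calC$ for which some sequence $\bM'_s\in\calM(\hat\bC)$, with entries bounded by $T$, fits all the estimates within $\eta_0$. If there is none, take a fixed member of $\calC$. On the event above, the true parameters fit, and Lemma~\ref{lem:stable} applies with $\eta=2\eta_0$. Hence
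\[
R_m\le CT^{2r}\eta_0^{1/(k+1)}+4/m\le m^{-1/(2k+2)}(\log m)^C .
\]
Restricting the fit to unit degrees gives the bound on $R_m^0$ in the same way. \qed

\begin{thebibliography}{99}
\bibitem[Agterberg et al.(2022)]{ALA} Agterberg, J., Z. Lubberts and J. Arroyo (2022). Joint spectral clustering in multilayer degree-corrected stochastic blockmodels. arXiv:2212.05053.
\bibitem[Baker and Graves-Morris(1996)]{BGM} Baker, G. A. and P. Graves-Morris (1996). \emph{Pad\'e Approximants}, 2nd ed. Cambridge University Press.
\bibitem[Cai et al.(2022)]{CXZZ} Cai, T., D. Xia, L. Zhang and D. Zhou (2022). Consensus knowledge graph learning via multi-view sparse low-rank block model. arXiv:2209.13762.
\bibitem[Cai and Low(2011)]{CL} Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39.
\bibitem[Diakonikolas et al.(2025)]{DIKP} Diakonikolas, I., G. Iakovidis, D. M. Kane and T. Pittas (2025). Efficient multivariate robust mean estimation under mean-shift contamination. arXiv:2502.14772.
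\bibitem[Diakonikolas et al.(2026)]{DIKL} Diakonikolas, I., G. Iakovidis, D. M. Kane and S. Liu (2026). Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130.
\bibitem[Heinrich and Kahn(2018)]{HK} Heinrich, P. and J. Kahn (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Annals of Statistics} 46.
\bibitem[Huang et al.(2023)]{Huang} Huang, X., K. Xu, D. Lee, H. Hassani, H. Bastani and E. Dobriban (2023). Optimal multitask linear regression and contextual bandits under sparse heterogeneity. arXiv:2306.06291.
\bibitem[Kotekal and Gao(2024)]{KG} Kotekal, S. and C. Gao (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.
\bibitem[Lepski et al.(1999)]{LNS} Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113.
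\bibitem[Liu et al.(2020)]{Liu} Liu, Z., J. Park, T. Rekatsinas and C. Tzamos (2020). On robust mean estimation under coordinate-level corruption. arXiv:2002.04137.
\bibitem[Nemirovski(2000)]{Nem} Nemirovski, A. (2000). Topics in non-parametric statistics. In \emph{Lectures on Probability Theory and Statistics (Saint-Flour, 1998)}. Springer.
\bibitem[Neyman and Scott(1948)]{NS} Neyman, J. and E. L. Scott (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16.
\bibitem[Park and Arroyo(2026)]{PA} Park, T. and J. Arroyo (2026). Identifiability and spectral estimation of mixed memberships in heterogeneous multilayer networks. arXiv:2611.17545.
\bibitem[Stefanski(1989)]{Stef} Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Communications in Statistics: Theory and Methods} 18.
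\bibitem[Tropp(2012)]{Tropp} Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics} 12.
\bibitem[Wu and Yang(2020)]{WY} Wu, Y. and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics} 48.
\end{thebibliography}

\end{document}
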